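# Which reinsurance treaty for which line? A failure-rate characterization for optimal dividends under thinning dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer runs several compound Poisson lines with thinning dependence, buys per-claim reinsurance dynamically on each line at expected value premiums, and maximizes expected discounted dividends until ruin. We prove that excess-of-loss (XL) treaties on a line do as well as all treaties with nondecreasing ceded loss, in every portfolio containing that line, if and only if its claims have increasing failure rate. In the same sense, XL does as well as proportional reinsurance if and only if the generalized failure rate is increasing. For claims with a continuous positive density, we find the exact price reduction at which XL matches all incentive-compatible treaties in every portfolio. For Pareto claims of index $a>1$ it is the fraction $1/a$ of the reinsurance premium. If the density $f$ is positive and $C^2$ and the failure rate is not increasing, there is a three-line portfolio in which every bound on the number of layers lowers the value. For such densities, $k$ layers lose at most $O(k^{-3})$ against incentive-compatible treaties when $((\log f)'')^+$ is integrable, and the exponent is sharp. The converse statements use two specially constructed lines that are not reinsured.

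## 1 Introduction

Consider an insurer whose lines of business can be hit by the same event. It pays dividends and holds a separate, continuously adjustable reinsurance treaty on each line. Before any retention level can be optimized, it must decide what kind of treaty each line should have. We first recall what is known about this decision.

**Optimization within a given family of treaties.** In the Cramér–Lundberg model, Schmidli (2001) and Hipp and Vogt (2003) minimized the ruin probability over proportional and XL treaties, respectively. Azcue and Muler (2005, 2014) characterized the maximal dividend value through its Hamilton–Jacobi–Bellman (HJB) equation and obtained optimal band strategies. They covered these two families and the family of all measurable treaties.

**The form of the optimal treaty.** Arrow (1963) proved that a deductible is optimal for a concave utility. Cai and Wei (2012) obtained the analogous result for positively dependent risks, and Guerra and de Moura (2021) gave optimality conditions for concave utilities under general dependence. In diffusion approximations, XL is optimal because it minimizes the variance for a given mean; see Asmussen et al. (2000), Bai et al. (2013) and Boonen and Dela Vega (2025). Several layers can be optimal there under distortion premiums (Jin et al. 2023).

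These arguments do not apply to the compound Poisson model. Its value function jumps at the ruin boundary and need not be concave above it. Even in one period, a ruin criterion can favour treaties that withdraw cover from the largest claims (Gajek and Zagrodny 2004). Such treaties are usually excluded on incentive grounds (Huberman et al. 1983).

**The thinning-dependence structure.** This structure is due to Yuen and Wang (2002) and Wang and Yuen (2005). Chen et al. (2021) proved that XL is optimal in its diffusion approximation with two lines. Our starting point is Masoumifard and Zokaei (2020b), who studied the exact dividend problem after assigning to each line the proportional, XL or limited XL family. In a numerical study of survival with three independent lines, Masoumifard and Zokaei (2020a) found that XL on all lines was the best of eight assignments. Neither paper determines which assignment is best in general, or whether other treaties do better.

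In this paper we compare families of treaties for one line uniformly over the rest of the portfolio. We prove that this dynamic comparison is equivalent to a static one that involves only the claim distribution of the line. This gives three results:

- the exact conditions under which XL suffices, for arbitrary claim distributions with finite mean (Theorem 3.1);
- the exact worth of all other incentive-compatible treaties, expressed as a price factor, for continuous positive densities (Theorem 3.2);
- the number of layers needed, for smooth positive densities (Theorem 3.3).

The comparisons of Theorems 3.1 and 3.2 also order survival probabilities, provided that full reinsurance costs more than the premium income (Corollary 3.2). To our knowledge, optimality of XL among incentive-compatible treaties had not been established in this model even for one line with exponential claims.

## 2 Model and problem formation

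There are $n$ lines and $m$ classes of events. The classes occur as independent Poisson processes with intensities $\beta_1,\dots,\beta_m$, and $\beta=\sum_i\beta_i$. An event of class $i$ causes a claim in line $j$ with probability $p_{ij}$, independently over $j$. Let $A$ be the random set of lines hit by a typical event.

The claim sizes $U_1,\dots,U_n$ are independent of each other and of $A$, and different events are independent. The distribution $F_j$ of $U_j$ has $F_j(0)=0$ and finite mean $\mu_j$. Line $j$ has claim intensity $\lambda_j=\sum_i\beta_ip_{ij}>0$. The premium rate is
$$p=(1+\eta)\sum_j\lambda_j\mu_j,\qquad \eta>0 .$$

### 2.1 Control strategy

A treaty is a Borel retained loss function $R$ with $0\le R(\alpha)\le\alpha$. We use the following families.

1. Proportional treaties, $\mathcal F_P$: $R(\alpha)=b\alpha$ with $0\le b\le1$.
2. XL treaties, $\mathcal F_{XL}$: $R(\alpha)=\min\{\alpha,M\}$ with priority $0\le M\le\infty$.
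3. Treaties with at most $k$ layers, $\mathcal F^{(k)}$: $R(\alpha)=\alpha-\sum_{i=1}^k\min\{(\alpha-M_i)^+,L_i\}$, where $M_i,L_i\in[0,\infty]$ and $M_i+L_i\le M_{i+1}$. The limited XL family is $\mathcal F_{LXL}=\mathcal F^{(1)}$.
4. Incentive-compatible treaties, $\mathcal F_{IC}$: both $R(\alpha)$ and $\alpha-R(\alpha)$ are nondecreasing.
5. Treaties with monotone ceded loss, $\mathcal F_{mon}$: $\alpha-R(\alpha)$ is nondecreasing.

The first three families lie in $\mathcal F_{IC}$, and $\mathcal F_{IC}\subset\mathcal F_{mon}$.

An *offer* on line $j$ is a pair $O_j=(\mathcal F_j,\theta_j)$. Here $\mathcal F_j$ is any family of treaties containing the identity, and $\theta_j>0$ is the price per unit of expected ceded loss. Masoumifard and Zokaei (2020b) take all $\theta_j$ equal to $1+\eta_1$ with $\eta_1\ge\eta$. A line whose family contains only the identity is not reinsured.

For $\boldsymbol R=(R_1,\dots,R_n)\in\prod_j\mathcal F_j$, the net premium rate and the retained loss of an event are
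$$p_{\boldsymbol R}=p-\sum_j\theta_j\lambda_jE[U_j-R_j(U_j)],\qquad Z_{\boldsymbol R}=\sum_{j\in A}R_j(U_j).$$

An admissible strategy has two parts. The first is a process $\boldsymbol R_t\in\prod_j\mathcal F_j$ that is predictable, jointly with the claim size variable. The second is an adapted, nondecreasing, left-continuous dividend process $D$ with $D_0=0$. Let $Z_l$ be the loss retained under $\boldsymbol R_{T_l}$ at the $l$th event time $T_l$. The surplus and the ruin time are
$$X_t=x+\int_0^tp_{\boldsymbol R_s}\,ds-\sum_{T_l\le t}Z_l-D_t,\qquad \tau=\inf\{t\ge0:X_t<0\}.$$

### 2.2 Problem formation

For a discount rate $\delta>0$, the value function is
$$V(x)=\sup E_x\Big[\int_{[0,\tau)}e^{-\delta t}\,dD_t\Big],\qquad x\ge0,$$
where the supremum is over admissible strategies. We put $V=0$ on $(-\infty,0)$. A *portfolio* is a choice of all the data above, including $\eta$, $\delta$ and the offers.

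**Definition 2.1.** Fix a claim distribution $F$. An offer $O$ *dominates* an offer $O'$, written $O\succeq_FO'$, if the following holds. In every portfolio having a line with claim distribution $F$, replacing $O'$ by $O$ on that line does not decrease $V(x)$ for any $x\ge0$.

For $U\sim F$ and $r\ge0$, write $\bar F=1-F$ and
$$S_R(r)=P(R(U)>r),\qquad C_R(r)=\bar F(r)-S_R(r)=P(R(U)\le r<U).$$
Then $\int_0^\infty C_R=E[U-R(U)]$. For an offer $O=(\mathcal F,\theta)$ and a bounded Borel function $g\ge0$, define
$$B_O(g)=\sup_{R\in\mathcal F}\int_0^\infty (g(r)-\theta)\,C_R(r)\,dr. \tag{2.1}$$
This is the best one-period gain from the offer when the marginal cost of a retained loss $r$ is $g(r)$. Arrow's setting corresponds to nondecreasing $g$.

**Definition 2.2.** $F$ has *increasing failure rate* (IFR) if $\bar F(r+t)/\bar F(r)$ is nonincreasing in $r$ for each $t>0$. It has *increasing generalized failure rate* (IGFR) if $\bar F(cr)/\bar F(r)$ is nonincreasing in $r$ for each $c>1$. In both cases $r$ ranges over $\{r\ge0:\bar F(r)>0\}$.

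For a continuous positive density $f$ with failure rate $h=f/\bar F$, these conditions say that $h(r)$, respectively $rh(r)$, is nondecreasing. See Lariviere (2006) for the second class.

### 2.3 Supersolutions

The HJB equation of the problem is $\max\{1-V',\ \sup_{\boldsymbol R}\mathcal L_{\boldsymbol R}V\}=0$, where
$$\mathcal L_{\boldsymbol R}u(x)=p_{\boldsymbol R}u'(x)-(\delta+\beta)u(x)+\beta E\,u(x-Z_{\boldsymbol R}).$$
We need only the following notion.

**Definition 2.3.** A *supersolution* is a nondecreasing function $u:\mathbb R\to[0,\infty)$, Lipschitz on $[0,\infty)$, such that for each $\boldsymbol R\in\prod_j\mathcal F_j$ we have $u'\ge1$ and $\mathcal L_{\boldsymbol R}u\le0$ almost everywhere on $(0,\infty)$.

## 3 Main results

All proofs are in Appendix A. We begin with a version of the characterization of $V$ as the smallest supersolution, which is due to Azcue and Muler (2005).

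**Lemma 3.1.** Let $\bar x=p/\delta$.

(a) Every supersolution is at least $V$ on $[0,\infty)$.

(b) $V$ is continuous on $[0,\infty)$, and $x\le V(x)\le x+\bar x$ there. For each $\varepsilon>0$ there is a supersolution $u\in C^1(\mathbb R)$ with bounded derivative such that $u=0$ on $(-\infty,-\varepsilon]$, $u'=1$ on $[\bar x,\infty)$, and $u(x)\le V(x+\varepsilon)$ for $x\ge0$.

The next proposition shows that the static problem (2.1) can be reproduced exactly inside the dividend problem. All our converse statements rest on it.

**Proposition 3.1.** Let $F$ and $\eta,\delta,\bar\theta,\rho>0$ be given. Let $g$ be Borel, with $0<g_0\le g\le g_1<\infty$ on $[0,\rho]$ and $g=0$ on $(\rho,\infty)$. Then there are constants $x_0,c_0,c_1>0$ and a three-line portfolio with these $\eta$ and $\delta$, with $F_1=F$ and with lines 2 and 3 not reinsured, such that
$$V(x_0)=c_0+c_1B_O(g)$$
for every offer $O=(\mathcal F,\theta)$ on line 1 with $\theta\le\bar\theta$.

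This leads to a comparison criterion in the spirit of Blackwell's (1953) comparison of experiments.

**Proposition 3.2.** $O\succeq_FO'$ if and only if $B_O(g)\ge B_{O'}(g)$ for every bounded Borel function $g\ge0$.

**Lemma 3.2.** $(\mathcal F_{XL},\theta)\succeq_F(\mathcal F,\theta)$ if and only if $S_R/\bar F$ is nonincreasing on $\{\bar F>0\}$ for every $R\in\mathcal F$.

This condition is the hazard rate order (Shaked and Shanthikumar 2007). It says that $R(U)$ has the law of $\min\{U,M\}$ for an independent random priority $M$. Randomized treaties were studied by Albrecher and Cani (2019) and Guerra and de Moura (2021). Here they are only a device of proof, and the XL strategies below are not randomized.

We can now say when XL suffices.

**Theorem 3.1.** Let $F$ be any claim distribution and let $\theta>0$.

(a) The following are equivalent:

- (i) $F$ is IFR;
- (ii) $(\mathcal F_{XL},\theta)\succeq_F(\mathcal F_{mon},\theta)$;
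- (iii) $(\mathcal F_{XL},\theta)\succeq_F(\mathcal F_{LXL},\theta)$.

(b) $(\mathcal F_{XL},\theta)\succeq_F(\mathcal F_P,\theta)$ if and only if $F$ is IGFR.

Changing one line at a time gives the following.

**Corollary 3.1.** In any portfolio, with prices fixed, $V$ is unchanged when $\mathcal F_{mon}$ is replaced by $\mathcal F_{XL}$ on any set of IFR lines. It does not decrease when $\mathcal F_P$ is replaced by $\mathcal F_{XL}$ on any set of IGFR lines.

Heavy-tailed claims are not IFR. The next theorem measures exactly how much the other incentive-compatible treaties can then be worth. For a density that is continuous and positive on $(0,\infty)$, put $h^*(M,y)=\max_{M\le s\le y}h(s)$ and
$$\chi(F)=\sup_{M>0}\frac1{\bar F(M)}\int_M^\infty\bar F(y)\,h^*(M,y)\,dy\in[1,\infty].$$

**Theorem 3.2.** Let $F$ have a continuous positive density on $(0,\infty)$, and let $\theta,\theta'>0$. Then
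$$(\mathcal F_{XL},\theta')\succeq_F(\mathcal F_{IC},\theta)\iff(\mathcal F_{XL},\theta')\succeq_F(\mathcal F_{LXL},\theta)\iff\theta'\chi(F)\le\theta .$$

Note that $\chi(F)=1$ exactly when $h$ is nondecreasing. If $h$ is nonincreasing, then
$$\chi(F)=\sup_{M>0}h(M)\,E[U-M\mid U>M]. \tag{3.1}$$

We next ask how many layers are needed at unchanged prices. Given a portfolio and a set $J$ of lines, let $V^{IC}$ and $V^{(k)}$ be the value functions when the lines in $J$ have the families $\mathcal F_{IC}$ and $\mathcal F^{(k)}$, respectively. All prices and the other families are kept fixed.

**Theorem 3.3.** (a) Suppose that each line $j\in J$ has a positive $C^2$ density $f_j$ on $(0,\infty)$ with $K_j=\int_0^\infty((\log f_j)'')^+<\infty$. Then for all $x\ge0$ and $k\ge1$,
$$0\le V^{IC}(x)-V^{(2k)}(x)\le\frac{p^2}{2\delta^3k^3}\sum_{j\in J}\lambda_jK_j .$$

(b) Suppose that $F$ has a positive $C^2$ density on $(0,\infty)$ and is not IFR. For any $\eta,\delta,\theta_1>0$ there are a three-line portfolio with $F_1=F$ and $J=\{1\}$, and constants $x_0,c>0$, such that
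$$V^{IC}(x_0)-V^{(k)}(x_0)\ge\frac{c}{k^3\log^8(k+1)}\qquad\text{for every }k\ge1 .$$

For positive $C^2$ densities there is therefore no intermediate case. Either one unlimited layer suffices in every portfolio, or there is a single portfolio in which no bounded number of layers suffices.

Finally, let $\psi(x)$ be the supremum of $P_x(\tau=\infty)$ over strategies that pay no dividends.

**Corollary 3.2.** Let two portfolios differ only in their offers $O_j$ and $O_j'=(\mathcal F_j',\theta_j')$. Suppose that $O_j\succeq_{F_j}O_j'$ for all $j$ and that $p<\sum_j\theta_j'\lambda_j\mu_j$. Then their maximal survival probabilities satisfy $\psi_O\ge\psi_{O'}$.

## 4 Examples

**Example 4.1 (Exponential lines).** Let $\bar F(r)=e^{-\nu r}$. Retaining the proportion $b\in(0,1)$ gives the same law as XL with an exponential priority of rate $\nu(1/b-1)$. Ceding a layer of width $L$ above $M$ gives the same law as buying XL with priority $M$ with probability $1-e^{-\nu L}$, and no cover otherwise.

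The three dependent lines in Example 4.1 of Masoumifard and Zokaei (2020b) are exponential. The problem they solve numerically with three separate XL treaties therefore has the same value as the problem over all of $\mathcal F_{mon}$. Corollary 3.1 applies equally to uniform claims, and to gamma and Weibull claims with shape at least one.

Monotonicity of the ceded loss cannot be dropped. For $R(\alpha)=\alpha1_{\{\alpha>t\}}$ and exponential claims, $S_R/\bar F$ is strictly increasing on $[0,t]$. By Lemma 3.2, XL does not dominate a family containing this treaty.

**Example 4.2 (Pareto lines).** Let $\bar F(r)=(\sigma/(\sigma+r))^a$ with $a>1$. Then $h(r)=a/(\sigma+r)$, so $F$ is IGFR but not IFR. Hence XL is never worse than proportional reinsurance, although some portfolios need unboundedly many layers.

The mean excess over $M$ is $(\sigma+M)/(a-1)$, so (3.1) gives
$$\chi(F)=\frac a{a-1}.$$
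A reduction of the XL premium by the fraction $1/a$ is thus worth at least as much as access to all incentive-compatible treaties, in every portfolio. No smaller reduction has this property. In Theorem 3.3(a), $K=(a+1)/\sigma$.

**Example 4.3 (Other lines).** For all gamma, Weibull and lognormal claims, $\log U$ has a log-concave density, so $F$ is IGFR. On such lines the proportional family never beats the XL family at the same price. For gamma and Weibull claims with shape below one, $h$ decreases from $h(0+)=\infty$, so $\chi(F)=\infty$. No positive XL price then matches the limited XL offer in all portfolios.

## 5 Conclusion

Under thinning dependence and expected value premiums, the failure rate of a line decides whether XL is an optimal treaty form for it in every portfolio. No concavity of the value function is needed. For IFR lines, the search over treaties with monotone ceded loss reduces to one priority per line. For other lines with sufficiently regular densities, Theorems 3.2 and 3.3 give the worst-case cost of keeping the treaty simple.

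The converse results concern specially constructed portfolios. They do not say that XL is suboptimal in every portfolio with a heavy-tailed line.

## Appendix A

**Proof of Lemma 3.1.** (a) Let $\varphi$ be a smooth probability density supported in $(0,1)$. For a supersolution $u$, put
$$u_\varepsilon(x)=\int u(x+\varepsilon s)\varphi(s)\,ds .$$
This function is $C^1$ on $\mathbb R$ with bounded derivative. Since $\mathcal L_{\boldsymbol R}$ commutes with translations, $u_\varepsilon'(x)\ge1$ and $\mathcal L_{\boldsymbol R}u_\varepsilon(x)\le0$ for all $x\ge0$ and all $\boldsymbol R$.

For an admissible strategy, apply the change of variables formula and compensate the claim jumps. These are integrable because $u_\varepsilon$ is Lipschitz. We obtain
$$0\le E\big[e^{-\delta(t\wedge\tau)}u_\varepsilon(X_{t\wedge\tau})\big]\le u_\varepsilon(x)+E\int_0^{t\wedge\tau}e^{-\delta s}\mathcal L_{\boldsymbol R_s}u_\varepsilon(X_s)\,ds-E\int_{[0,t\wedge\tau)}e^{-\delta s}dD_s .$$
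Letting $t\to\infty$ and then $\varepsilon\to0$ gives $V(x)\le u(x)$.

(b) Put $q=\delta+\beta$. Before ruin $D_{t+}\le x+pt$, so $V(x)\le x+\bar x$. Paying a lump sum shows that $V(x)\ge x$ and that $V(y)-V(x)\ge y-x$ for $y>x\ge0$. Waiting without reinsurance gives $V(x)\ge e^{-q(y-x)/p}V(y)$. Hence $V$ is locally Lipschitz on $[0,\infty)$.

Let $p_{\boldsymbol R}>0$. Use $\boldsymbol R$ and pay nothing until $t\wedge T_1$. If ruin has not occurred, pay the surplus down to the nearest lower point of a fine grid and follow a nearly optimal strategy for that point. By continuity and monotonicity of $V$,
$$V(x)\ge e^{-qt}V(x+p_{\boldsymbol R}t)+\int_0^t\beta e^{-qs}\,ds\;E\,V(x-Z_{\boldsymbol R}).$$
Thus $\mathcal L_{\boldsymbol R}V(x)\le0$ at every $x>0$ where $V$ is differentiable. The same holds when $p_{\boldsymbol R}\le0$, because every nondecreasing $u$ satisfies
$$\mathcal L_{\boldsymbol R}u(x)\le p_{\boldsymbol R}u'(x)-\delta u(x). \tag{A.1}$$

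Let $\tilde V(x)=V(x\wedge\bar x)+(x-\bar x)^+$, so that $\tilde V\le V$. For $x>\bar x$, (A.1) gives $\mathcal L_{\boldsymbol R}\tilde V(x)\le p-\delta x\le0$. So $\tilde V$ is a supersolution, and $u=\tilde V_\varepsilon$ has all the stated properties. $\square$

**Proof of Proposition 3.1.** *Step 1: the portfolio.* Put
$$x_0=\rho+1,\qquad N(t)=\int_{x_0-t}^\infty g(r)\,dr\quad(t\le x_0),\qquad N_0=N(x_0).$$
Fix $v>\max\{(1+\eta)x_0,\,N_0,\,N_0/g_0\}$, and define
$$F_2(t)=\frac1v\int_0^te^{-(t-s)/v}g(x_0-s)\,ds,\qquad0\le t\le x_0 .$$
Then $F_2=0$ on $[0,1]$ and $F_2\le N_0/v<\min\{1,g_0\}$. Moreover,
$$vF_2'(t)=g(x_0-t)-F_2(t)\in[0,g_1]\quad\text{a.e.} \tag{A.2}$$
Complete $F_2$ to a distribution by putting the remaining mass at a point $z>x_0$, chosen below. Let $U_3=x_0$.

There are two classes of events. Class 1 has intensity $\varepsilon$ and hits exactly lines 1 and 2. Class 2 has intensity $\beta_2=(\delta+\varepsilon)x_0/(v-x_0)$ and hits only line 3. With $q=\delta+\varepsilon+\beta_2$, we have $\beta_2v=qx_0$.

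Choose $z$ so that $p=qv$, that is,
$$\varepsilon(\mu_1+\mu_2)=q\Big(\frac v{1+\eta}-\frac{x_0^2}v\Big).$$
The right side is positive and stays away from zero as $\varepsilon\to0$. So this choice is possible for small $\varepsilon$, and $z\to\infty$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that
$$z\ge x_0+v,\qquad\varepsilon\bar\theta\mu_1<\delta v,\qquad\varepsilon(v+1)N_0\le\delta\rho,\qquad\varepsilon(N_0+g_1+1)\le\delta. \tag{A.3}$$
Nothing so far depends on the offer. For every treaty $R$ on line 1 and every $\theta\le\bar\theta$, the net premium satisfies $0<p_R\le p$.

Let $u_0(x)=(v+x)1_{\{x\ge0\}}$. Integrating (A.2) gives $E\,u_0(t-U_2)=N(t)$ for $t\le x_0$. Define
$$H(R)=E\,N(x_0-R(U_1))-\theta E[U_1-R(U_1)]=\int_0^\infty gF+\int_0^\infty(g-\theta)C_R,$$
$$\Delta=\frac\varepsilon q\sup_{R\in\mathcal F}H(R)=\frac\varepsilon q\Big(\int_0^\infty gF+B_O(g)\Big).$$
Then $0\le\Delta\le\varepsilon N_0/q$. It suffices to prove that $V(x_0)=v+x_0+\Delta$.

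*Step 2: the lower bound.* From a surplus $x\ge0$, pay $x$ at once and then pay all premiums, without reinsurance, until the next event. This earns $x+p/q=u_0(x)$.

From $x_0$, use $R$ and pay dividends at rate $p_R$ until the first event. Then switch to the strategy just described. This earns
$$\frac1q\big(p_R+\beta_2v+\varepsilon E\,N(x_0-R(U_1))\big)=v+x_0+\frac\varepsilon qH(R).$$
Taking the supremum over $R$ gives $V(x_0)\ge v+x_0+\Delta$.

*Step 3: the upper bound.* We show that
$$u(x)=u_0(x)+\Delta\min\{1,(x-\rho)^+\}$$
is a supersolution. Its slope on $(0,\infty)$ lies in $[1,1+\Delta]$, and
$$\mathcal L_Ru(x)=p_Ru'(x)-qu(x)+\beta_2u(x-x_0)+\varepsilon E\,u(x-U_2-R(U_1)). \tag{A.4}$$
Since $U_2\ge1$, for $0\le x\le x_0$ the last expectation equals $E\,N(x-R(U_1))$. This is at most $\min\{g_1x,N_0\}$. By (A.3),
$$\mathcal L_Ru(x)\le(\varepsilon g_1-q)x\le0\qquad(0<x<\rho),$$
$$\mathcal L_Ru(x)\le p\Delta-qx+\varepsilon N_0\le\varepsilon(v+1)N_0-\delta\rho\le0\qquad(\rho<x<x_0).$$

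At $x_0$, using the right derivative $u'=1$, expression (A.4) equals $\varepsilon H(R)-q\Delta\le0$. From $x_0$ to $x_0+t$ it increases by at most
$$-qt+(\beta_2+\varepsilon)(1+\Delta)t+\varepsilon v\,P\big(x_0<U_2+R(U_1)\le x_0+t\big),$$
where the last term comes from the jump of $u$ at zero. By (A.2), the absolutely continuous part of $F_2$ contributes at most $g_1t/v$ to this probability. The atom contributes only if $t\ge z-x_0\ge v$, and hence at most $t/v$. So the increase is at most
$$t\big(-\delta+\varepsilon N_0+\varepsilon(g_1+1)\big)\le0.$$
Lemma 3.1(a) now gives $V(x_0)\le u(x_0)=v+x_0+\Delta$. $\square$

**Proof of Proposition 3.2.** Let $u\in C^1(\mathbb R)$ be nondecreasing with bounded derivative. Fix $x\ge0$, a line $j$, and the treaties on the other lines. Put
$$Y=\sum_{i\in A\setminus\{j\}}R_i(U_i),\qquad\gamma(r)=E[u'(x-Y-r)\mid j\in A].$$
Let $\boldsymbol R^0$ be $\boldsymbol R$ with $R_j$ replaced by the identity. We have
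$$u(x-Y-R_j(U_j))-u(x-Y-U_j)=\int_{R_j(U_j)}^{U_j}u'(x-Y-r)\,dr.$$
Under thinning, $U_j$ is independent of $(A,Y)$. Taking expectations therefore gives
$$\mathcal L_{\boldsymbol R}u(x)=\mathcal L_{\boldsymbol R^0}u(x)+\lambda_j\int_0^\infty\big(\gamma(r)-\theta_ju'(x)\big)C_{R_j}(r)\,dr. \tag{A.5}$$

Suppose that $B_O(g)\ge B_{O'}(g)$ for all $g$. Take $u$ from Lemma 3.1(b) for the portfolio with $O$ on line $j$. The supremum of (A.5) over $R_j$ is
$$\mathcal L_{\boldsymbol R^0}u(x)+\lambda_ju'(x)\,B_O\big(\gamma/u'(x)\big).$$
It does not increase when $O$ is replaced by $O'$. So $u$ is also a supersolution for $O'$, and $V_{O'}(x)\le u(x)\le V_O(x+\varepsilon)$. Let $\varepsilon\to0$.

Conversely, suppose that $B_O(g)<B_{O'}(g)$. For any offer, $|B(g)-B(\tilde g)|\le\int|g-\tilde g|\bar F$. The strict inequality therefore persists for $\tilde g=(g+1/\rho)1_{[0,\rho]}$ with $\rho$ large. Proposition 3.1 then gives a portfolio with $V_O(x_0)<V_{O'}(x_0)$. $\square$

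**Proof of Lemma 3.2.** The XL treaty with priority $M$ has $C(r)=\bar F(r)1_{\{r\ge M\}}$.

Suppose that $S_R/\bar F$ is nonincreasing. It is right-continuous with values in $[0,1]$, so it equals $P(M>r)$ for some random $M\in[0,\infty]$. Then $C_R(r)=E[\bar F(r)1_{\{r\ge M\}}]$. Hence $\int(g-\theta)C_R$ is an average of the corresponding integrals for XL treaties, and Proposition 3.2 applies.

Suppose instead that monotonicity fails for some $R\in\mathcal F$. Then $C_R/\bar F$ is strictly larger at some $r_1$ than at some $r_2>r_1$ with $\bar F(r_2)>0$. For small $w>0$, the function
$$g=\theta+\theta\,\frac{\bar F(r_2+w)}{\bar F}\big(1_{[r_1,r_1+w]}-1_{[r_2,r_2+w]}\big)$$
is bounded and nonnegative. By right-continuity, $\int(g-\theta)C_R>0$ when $w$ is small enough. For XL treaties this integral is nonpositive, since $C/\bar F$ is nondecreasing. So dominance fails by Proposition 3.2. $\square$

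**Proof of Theorem 3.1.** For $R(\alpha)=b\alpha$ with $b>0$, we have $S_R(r)=\bar F(r/b)$. For $b=0$, $S_R=0$. Part (b) follows from Lemma 3.2.

In part (a), (ii) implies (iii) by inclusion. The treaty $R(\alpha)=(\alpha-t)^+$ lies in $\mathcal F_{LXL}$ and has $S_R(r)=\bar F(r+t)$. So (iii) implies (i) by Lemma 3.2.

Assume (i) and let $R\in\mathcal F_{mon}$. We must show that $S_R/\bar F$ is nonincreasing. For $R\in\mathcal F_{IC}$ this is the known passage from the dispersive order to the hazard rate order (Bagai and Kochar 1986). The following argument covers $\mathcal F_{mon}$ and allows atoms.

Take $r\ge0$ and $t>0$. We may assume that $S_R(r+t)>0$. Put $T=\inf\{\alpha:R(\alpha)>r+t\}$, so that $r+t\le T<\infty$. We have
$$R(\alpha')-R(\alpha)\le\alpha'-\alpha\qquad(\alpha\le\alpha').$$
Taking $\alpha'=T$ and $\alpha\uparrow T$ shows that $R\le r+t$ on $[0,T]$. Taking $\alpha'\downarrow T$ with $R(\alpha')>r+t$ shows that $R>r$ on $(T-t,T]$. Therefore
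$$S_R(r+t)\le\bar F(T),\qquad S_R(r)-S_R(r+t)\ge\bar F(T-t)-\bar F(T).$$
Since $T-t\ge r$ and $F$ is IFR,
$$\frac{S_R(r)}{S_R(r+t)}\ge\frac{\bar F(T-t)}{\bar F(T)}\ge\frac{\bar F(r)}{\bar F(r+t)} .$$
Lemma 3.2 gives (ii). $\square$

For the next proofs, we describe $R\in\mathcal F_{IC}$ by
$$d(r)=\sup\{\alpha:R(\alpha)\le r\}-r .$$
The function $d:[0,\infty)\to[0,\infty]$ is nondecreasing and right-continuous, and
$$S_R(r)=\bar F(r+d(r)),\qquad C_R(r)=F(r+d(r))-F(r). \tag{A.6}$$
Conversely, every such $d$ arises from the treaty $R(\alpha)=\inf\{r\ge0:r+d(r)\ge\alpha\}$, which lies in $\mathcal F_{IC}$. With the convention $d(0-)=0$, the family $\mathcal F^{(k)}$ corresponds to step functions with at most $k$ jumps.

**Proof of Theorem 3.2.** The first condition implies the second by inclusion. Write $\chi=\chi(F)$.

*The third condition implies the first.* Let $\theta'\chi\le\theta$. By Proposition 3.2, we must show that
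$$\int(g-\theta)C_R\le B_{(\mathcal F_{XL},\theta')}(g)$$
for every $R\in\mathcal F_{IC}$ and every bounded $g\ge0$. By (A.6) and dominated convergence, we may assume that $d$ is a finite-valued step function that vanishes near zero. Let it jump from $d_{i-1}$ to $d_i$ at $r_i$, where $0<r_1<\dots<r_k$ and $d_0=0$. For $0\le t\le d_k$, put
$$G_t(r)=\inf_{0\le s\le r}\frac{\bar F(s+\min\{d(s),t\})}{\bar F(s)},\qquad G=G_{d_k}.$$

Consider $t\in[d_{i-1},d_i]$. For $r<r_i$, $G_t(r)$ does not depend on $t$. For $r\ge r_i$, $-\log G_t(r)$ is the larger of a quantity independent of $t$ and $\max_{r_i\le s\le r}\int_s^{s+t}h$. It is therefore Lipschitz in $t$, with derivative at most $h^*(r_i+t,r+t)$ almost everywhere. Also $\bar F(r)G_t(r)\le\bar F(r+t)$ for $r\ge r_i$. Hence
$$-\partial_t\big(\bar F(r)G_t(r)\big)\le\bar F(r+t)\,h^*(r_i+t,r+t)\,1_{\{r\ge r_i\}} .$$
The integral of the right side over $r$ is at most $\chi\bar F(r_i+t)$. Integrating over $t$, and using $G_0=1$, gives
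$$\int_0^\infty\bar F(1-G)\le\chi\sum_i\int_{d_{i-1}}^{d_i}\bar F(r_i+t)\,dt=\chi\int_0^\infty C_R .$$
The equality holds because the ceded layers are $(r_i+d_{i-1},r_i+d_i]$.

The function $G$ is the tail of a random priority, and $\bar F(1-G)\ge C_R$ by definition. Therefore
$$B_{(\mathcal F_{XL},\theta')}(g)\ge\int(g-\theta')\bar F(1-G)\ge\int gC_R-\theta'\chi\int C_R\ge\int(g-\theta)C_R .$$

*The second condition implies the third.* Let $\theta'\chi>\theta$. Choose $M>0$ with
$$\theta'\int_M^\infty\bar F(y)h^*(M,y)\,dy>\theta\bar F(M).$$
Approximating the integral by lower sums, we find $M<y_1<\dots<y_{l+1}$ such that
$$\theta'\sum_{i=1}^l\pi_i\,h^*(M,y_i)>\theta\bar F(M),\qquad\pi_i=\int_{y_i}^{y_{i+1}}\bar F .$$
Choose nondegenerate intervals $E_i\subset[M,y_i]$ on which $h$ is so close to $h^*(M,y_i)$ that the bounded function
$$g=\frac{\theta'}{\bar F}\sum_{i=1}^l\frac{\pi_i}{|E_i|}1_{E_i}$$
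satisfies $\int_M^\infty gf>\theta\bar F(M)$. For every priority $M'$,
$$\int_{M'}^\infty g\bar F\le\theta'\sum_{i:\,y_i>M'}\pi_i\le\theta'\int_{M'}^\infty\bar F .$$
Hence $B_{(\mathcal F_{XL},\theta')}(g)=0$.

The layer of width $L$ above $M$ has $C_R(r)=(F(r+L)-F(r))1_{\{r\ge M\}}$. As $L\downarrow0$,
$$\frac1L\int(g-\theta)C_R\longrightarrow\int_M^\infty gf-\theta\bar F(M)>0 .$$
So $B_{(\mathcal F_{LXL},\theta)}(g)>0$, and dominance fails by Proposition 3.2. $\square$

The proof of Theorem 3.3 uses two lemmas. In both, $F$ has a positive $C^2$ density $f$ on $(0,\infty)$, and $\ell=\log f$.

**Lemma A.1.** Let $0<K<\infty$ with $\int_0^\infty(\ell'')^+\le K$. For $R\in\mathcal F_{IC}$, $b>0$ and $k\ge1$, there is a random treaty $\tilde R\in\mathcal F^{(2k)}$ such that
$$C_R-E\,C_{\tilde R}\ge0\ \text{ on }[0,\infty),\qquad C_R-E\,C_{\tilde R}\le\frac{bK}{4k^3}\ \text{ on }[0,b).$$

**Proof.** On $[0,b)$ the function
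$$\Theta(r)=\frac rb+F(r+d(r))+\frac1K\int_0^{r+d(r)}(\ell'')^+$$
is nondecreasing and right-continuous, with values in $[0,3)$. The nonempty sets $\{3(i-1)/k\le\Theta<3i/k\}$ split $[0,b)$ into at most $k$ intervals of the form $[s_0,s_1)$.

Fix one of these intervals. Put $d_0=d(s_0)$, $d_1=d(s_1-)$ and
$$\zeta=s_1-s_0,\qquad\pi=F(s_1+d_1)-F(s_0+d_0),\qquad\kappa=\int_{s_0+d_0}^{s_1+d_1}(\ell'')^+ .$$
Then $\zeta/b+\pi+\kappa/K\le3/k$. By the arithmetic–geometric mean inequality, $\zeta\pi\kappa\le bK/k^3$.

If $d_0=d_1$, put $\tilde d=d$ on this interval. Otherwise define
$$W(r,z)=\frac{F(r+z)-F(r+d_0)}{F(r+d_1)-F(r+d_0)},\qquad d_0\le z\le d_1 .$$
For $s_0\le r\le s<s_1$ and $d_0<t<t'<d_1$,
$$\ell(s+t')-\ell(r+t')-\ell(s+t)+\ell(r+t)=\int_r^s\!\!\int_t^{t'}\ell''(y+y')\,dy'\,dy\le\zeta\kappa .$$
That is, $f(s+t')f(r+t)\le e^{\zeta\kappa}f(r+t')f(s+t)$. Integrating over $d_0<t<z<t'<d_1$ gives
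$$\frac{W(r,z)}{1-W(r,z)}\le e^{\zeta\kappa}\frac{W(s,z)}{1-W(s,z)} .$$
The logistic function is $\frac14$-Lipschitz, so $W(r,z)\le W(s,z)+\zeta\kappa/4$. This also holds for $z=d_0$ and $z=d_1$.

Let $w(r)=W(r,d(r))$ and $w_*(r)=\inf_{r\le s<s_1}w(s)$. Since $d$ and $W(s,\cdot)$ are nondecreasing, $0\le w-w_*\le\zeta\kappa/4$. The function $w_*$ is nondecreasing and right-continuous. So there is a random $T\in[s_0,s_1]$ with $P(T\le r)=w_*(r)$ on $[s_0,s_1)$. Put $\tilde d=d_0$ on $[s_0,T)$ and $\tilde d=d_1$ on $[T,s_1)$. By (A.6),
$$C_R(r)-E\,C_{\tilde R}(r)=(w(r)-w_*(r))\big(F(r+d_1)-F(r+d_0)\big)\in[0,\zeta\kappa\pi/4].$$

Do this on every interval, and put $\tilde d(r)=\tilde d(b-)\le d(r)$ for $r\ge b$. Then $\tilde d$ is a nondecreasing right-continuous step function. It can jump only at the points $s_0$ and $T$, and hence at most $2k$ times. $\square$

**Lemma A.2.** Suppose that $F$ is not IFR. With the conventions $f(\infty)=0$ and $F(\infty)=1$, put
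$$\Gamma(a,y)=f(y)-f(a)-\ell'(a)\big(F(y)-F(a)\big).$$
There are $0<a_1<a_2<\infty$ and $\kappa>0$ such that
$$\Gamma(a,y)\ge\kappa\min\{1,(y-a)^2\}\qquad\text{for all }a\in[a_1,a_2],\ y\in[a_1,\infty].$$

**Proof.** Choose $0<y_0<y_1$ with $h(y_0)>h(y_1)$. By Sard's theorem there is $c\in(h(y_1),h(y_0))$ such that $-c$ is a regular value of the $C^1$ function $\ell'$.

The function $\Psi=f-c\bar F$ is lower semicontinuous on $[y_0,\infty]$. It satisfies $\Psi(y_0)>0$, $\Psi(y_1)<0$ and $\Psi(\infty)=0$. So its minimizers form a nonempty compact subset of $(y_0,\infty)$. Let $a_1$ be the largest one. Since $\Psi'=f\,(\ell'+c)$, we have $\ell'(a_1)=-c$ and $\ell''(a_1)\ge0$. By the choice of $c$, $\ell''(a_1)>0$.

Choose $a_3>a_1$ with $\ell''>0$ on $[a_1,a_3]$. For $a,y\in[a_1,a_3]$,
$$\Gamma(a,y)=\int_a^yf(t)\big(\ell'(t)-\ell'(a)\big)\,dt,$$
which is at least a positive constant times $(y-a)^2$.

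On $[a_3,\infty]$ the function $\Gamma(a_1,\cdot)=\Psi-\Psi(a_1)$ is positive and lower semicontinuous, so it has a positive minimum. Also $\Gamma(a,\cdot)\to\Gamma(a_1,\cdot)$ uniformly as $a\to a_1$. It remains to take $a_2\in(a_1,a_3)$ close enough to $a_1$. $\square$

**Proof of Theorem 3.3.** (a) Take $u$ from Lemma 3.1(b) for the portfolio with value $V^{(2k)}$. Let $\boldsymbol R$ be allowed in the portfolio with value $V^{IC}$, and let $0\le x\le\bar x$. In (A.5), $\gamma$ is nonnegative and vanishes on $[\bar x+\varepsilon,\infty)$. Moreover $\int_0^\infty\gamma\le u(x)\le2\bar x+\varepsilon$.

For $j\in J$, replace $R_j$ by the random treaty of Lemma A.1, with $b=\bar x+\varepsilon$ and $K=K_j+\varepsilon$. The expected price does not rise, because $E\,C_{\tilde R_j}\le C_{R_j}$. So in expectation, and hence for some realization, (A.5) falls by at most
$$e_j=\frac{\lambda_j(2\bar x+\varepsilon)(\bar x+\varepsilon)(K_j+\varepsilon)}{4k^3}.$$
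Replacing the treaties one line at a time gives $\mathcal L_{\boldsymbol R}u(x)\le\sum_{j\in J}e_j$.

For $x>\bar x$, (A.1) gives $\mathcal L_{\boldsymbol R}u(x)\le p-\delta x\le0$. Hence $u+\delta^{-1}\sum_je_j$ is a supersolution for the larger families, and
$$V^{IC}(x)\le V^{(2k)}(x+\varepsilon)+\delta^{-1}\sum_{j\in J}e_j.$$
Letting $\varepsilon\to0$ proves the upper bound. The lower bound holds by inclusion.

(b) Take $a_1,a_2,\kappa$ from Lemma A.2. Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $[a_1,a_2]$. Put
$$w_i=\frac{\omega}{i\log^2(i+1)},\qquad\bar w=\sum_{i\ge1}w_i,$$
with $\omega>0$ so small that $\bar w\le\min\{1,(a_2-a_1)/3\}$. Define
$$d_i=\sum_{l<i}w_l,\qquad r_i=a_1+2d_i,\qquad I_i=[r_i,r_i+2w_i),\qquad r_\infty=a_1+2\bar w .$$
The intervals $I_i$ partition $[a_1,r_\infty)$, and $r+d_i\in[a_1,a_2]$ for $r\in I_i$. Choose $\rho>r_\infty$ so large that
$$\int_{r_\infty}^\rho\bar F(r+\bar w)\,dr\ge2\int_\rho^\infty\bar F(r)\,dr. \tag{A.7}$$
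Let $g=\theta_1(1+\sigma/2)$, where
$$\sigma(r)=\begin{cases}0,&0\le r<a_1,\\ f_-/f(r+d_i),&r_i\le r<r_i+w_i,\\ -f_-/f(r+d_i),&r_i+w_i\le r<r_i+2w_i,\\ 1,&r_\infty\le r\le\rho,\\ -2,&r>\rho.\end{cases}$$
Proposition 3.1 applies to $g$ and provides the portfolio. By (A.6), $\int(g-\theta_1)C_R=\frac{\theta_1}2Q(d)$, where
$$Q(d)=\int_0^\infty\sigma(r)\big(F(r+d(r))-F(r)\big)\,dr .$$
It therefore suffices to improve $Q(d)$ by a constant times $k^{-3}\log^{-8}(k+1)$, for every step function $d$ with at most $k$ jumps.

Given such a $d$, let $\hat d=0$ on $[0,a_1)$ and $\hat d=d_i$ on $I_i$. On $[r_\infty,\infty)$, let $\hat d=\max\{d,\bar w\}$ if $d(\rho)\ge\bar w$, and $\hat d=\infty$ otherwise. Then $\hat d$ defines a treaty in $\mathcal F_{IC}$.

The interval $[r_\infty,\infty)$ makes a nonnegative contribution to $Q(\hat d)-Q(d)$. In the first case, $d$ is raised only where $\sigma=1$. In the second case the contribution is $\int_{r_\infty}^\infty\sigma(r)\bar F(r+d(r))\,dr$, which is nonnegative by (A.7).

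For $r\in I_i$ and $z\in[0,\infty]$, put
$$\Phi_i(r,z)=\frac{F(r+z)-F(r+d_i)}{f(r+d_i)} .$$
This is nondecreasing in $z$. By Lemma A.2,
$$\partial_r\Phi_i(r,z)=\frac{\Gamma(r+d_i,r+z)}{f(r+d_i)}\ge\frac\kappa{f_+}\min\{1,(z-d_i)^2\}.$$
The contribution of $I_i$ to $Q(\hat d)-Q(d)$ is the left side below. Since $d(r+w_i)\ge d(r)$,
$$f_-\int_{r_i}^{r_i+w_i}\big[\Phi_i(r+w_i,d(r+w_i))-\Phi_i(r,d(r))\big]dr\ \ge\ \frac{\kappa f_-}{f_+}\,w_i\int_{r_i}^{r_i+w_i}\min\{1,(d(r)-d_i)^2\}\,dr .$$

The function $d$ is constant on at least $k$ of the $2k$ intervals $I_{2l-1}\cup I_{2l}$, $1\le l\le2k$. On each such interval, its value differs from $d_{2l-1}$ or from $d_{2l}$ by at least $w_{2l-1}/2\ge w_{4k}/2$. Therefore
$$Q(\hat d)-Q(d)\ge\frac{\kappa f_-}{4f_+}\,k\,w_{4k}^4 .$$
Since $\log(4k+1)\le3\log(k+1)$, this is the required bound. $\square$

**Proof of Corollary 3.2.** In this proof $\mathcal L_{\boldsymbol R}$ is taken with $\delta=0$. Let $\psi=\psi_O$, extended by zero to $(-\infty,0)$. It is nondecreasing, because a strategy for a smaller capital can also be used with a larger one. Since $\eta>0$, the law of large numbers gives $\psi(\infty)=1$.

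Repeat the waiting argument of Lemma 3.1(b), using this monotonicity in place of the payment down to the grid. It shows that $\psi$ is Lipschitz on $[0,\infty)$ and that $\mathcal L_{\boldsymbol R}\psi\le0$ almost everywhere. So the mollification $u=\psi_\varepsilon$ satisfies $\mathcal L_{\boldsymbol R}u\le0$ on $[0,\infty)$ for the offers $O_j$.

By Proposition 3.2, for bounded $\gamma\ge0$ and $a>0$,
$$\sup_{R\in\mathcal F_j}\int(\gamma-a\theta_j)C_R\ge\sup_{R\in\mathcal F_j'}\int(\gamma-a\theta_j')C_R .$$
By continuity this also holds for $a=0$. Applying (A.5) one line at a time gives $\mathcal L_{\boldsymbol R}u\le0$ for the offers $O_j'$. Thus $u(X_{t\wedge\tau})$ is a supermartingale under every strategy without dividends for these offers.

Let $\tau_b$ be the exit time from $[0,b]$, where $b>x$. We claim that $\tau_b<\infty$ almost surely. Put $c=\sum_j\theta_j'\lambda_j\mu_j-p>0$ and $\theta_*=\max_j\theta_j'$. Choose $z>0$ with $\theta_*\beta E(\sum_jU_j-z)^+\le c/2$. With $y=E\min\{Z_{\boldsymbol R},z\}$, we have
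$$p_{\boldsymbol R}\le\theta_*\beta E\,Z_{\boldsymbol R}-c\le\theta_*\beta y-c/2.$$
Let $\phi(\xi)=e^{-s\max\{\xi,-z\}}$ with $s=2\beta\theta_*^2/c$. For $0\le\xi\le b$,
$$\mathcal L_{\boldsymbol R}\phi(\xi)\ge se^{-s\xi}\Big(\frac c2-\theta_*\beta y+\frac{\beta sy^2}2\Big)\ge\frac{cs}4e^{-sb}.$$
Since $\phi$ is bounded, Dynkin's formula gives $E\tau_b<\infty$.

On $\{\tau=\infty\}$ we therefore have $X_{\tau_b}=b$ almost surely. Optional stopping yields
$$u(b)\,P_x(\tau=\infty)\le u(x)\le\psi(x+\varepsilon).$$
Let $b\to\infty$ and then $\varepsilon\to0$. $\square$
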